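# Universal Disguises: The Distortion Threshold for Ownership Verification of Graph Neural Networks at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must an adversary distort a stolen GNN's embeddings before no test can trace them? In the model of CopyCop (Nandakumar and Chakrabarti, 2026), the adversary reconstructs $d$-dimensional embeddings to error $\epsilon$ and maps them into $\mathbb R^{d'}$ with bi-Lipschitz distortion $\kappa$. CopyCop's guarantee covers $\kappa=O(\epsilon^{-1/4})$. We find the limit for all verifiers when embeddings are bounded, the dimensions $2\le d\le d'$ are fixed, and the suspect's outputs are seen to precision $\eta$. The threshold is

$$\kappa_*=(\epsilon\eta)^{-d/(d-1)}\ \text{ if } d'=d,\qquad \kappa_*=\epsilon^{-1}\eta^{-d'/d}\ \text{ if } d'>d.$$

For every $\zeta>0$, we construct one map of distortion $O(\kappa_*^{1+\zeta})$ under which *every* model has the same rounded outputs as some surrogate of *every* victim. Conversely, suppose $\epsilon$ and $\eta$ are small and independent models obey a smoothness and rank condition. Then $O(\log(1/\eta))$ queries detect surrogates of distortion up to a constant multiple of $\kappa_*$.

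## 1 Introduction

An adversary who can query a GNN can train a copy and then transform the copy's embeddings. CopyCop [1] detects such surrogates through the stationary points of the victim's embedding function. Its analysis allows any bi-Lipschitz transformation, but the guarantee weakens as the distortion $\kappa$ grows. The test statistic of a surrogate is bounded by $O(\kappa^2\max(\epsilon/\delta,\delta))$, where $\delta$ is a step size [1, Lemma 3.12]. Even at the best step size, this certifies detection only for $\kappa=O(\epsilon^{-1/4})$.

The same paper considers an adversary who adds noise to the outputs, but does not determine how much noise defeats verification. Rounding raises the same issue. So we ask: *at a given output precision, what is the largest distortion that any verifier can tolerate?*

### 1.1 Our Contributions

We answer this question up to an arbitrarily small loss in the exponent. Below, $K$ is independent of $\epsilon$ and $\eta$.

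| Distortion | Outcome | Conditions |
|---|---|---|
| $\kappa=O(\epsilon^{-1/4})$ | CopyCop detects [1] | exact outputs, assumptions of [1] |
| $\kappa\le\kappa_*/K$ | Algorithm 1 detects (Theorem 3.9) | small $\epsilon,\eta$; Assumption 3.8 |
| $\kappa\ge K\kappa_*^{1+\zeta}$ | no verifier works (Theorem 3.6) | rounded outputs; any bounded victim and independent model |

Our main result is the last row. It allows any number of adaptive queries and any assumption on independent models. It also holds for surrogates that are ordinary continuous networks.

The key idea is a *universal* transformation, which can send a point near any prescribed embedding to a point near any prescribed output. Such a map stretches each small ball into a thin tree that visits the whole output range. All these trees must then be packed side by side. We give a packing whose distortion has the optimal exponent, and we turn the obstruction to better packings into a verifier.

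Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix. The paper is theoretical and has no experiments.

## 2 Related Work

**Watermarks and fingerprints:** PreGIP [2] watermarks a GNN during training, and GrOVe [3] compares embeddings directly. CREDIT [4] certifies a mutual-information test for a victim that adds Gaussian noise. CITED [5] analyzes surrogates that arise from small parameter perturbations. Bradshaw [6] fingerprints a model by its level sets, which are typically transverse to those of other models. Our Assumption 3.8 is a quantitative form of such transversality. Our threat model comes from CopyCop [1], the closest work. We know of no earlier lower bound in that model.

**Thick embeddings:** Kolmogorov and Barzdin [7] bounded the space needed to wire a network by counting the wires that cross a surface; see also Gromov and Guth [8]. Lemma 3.7 uses their idea, which is the source of the exponent $1/(d-1)$. Their constructions embed graphs, whereas we must control a map on all of $\mathbb R^d$.

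**Bi-Lipschitz constructions:** A bi-Lipschitz map on a subset extends to the whole space at a constant-factor cost if one may add output coordinates [9]. Here the output dimension is prescribed. Our construction borrows the nested cubes of Kaufman's singular map [10] and the idea of stretching cubes into tentacles, as in [11].

## 3 Proposed Construction and Method

A *query* $\omega=(G,X,i)$ consists of a graph, its node features, and a node. As in [1], queries lie within distance $\delta$ of the support of a data distribution $\mathcal D$. The victim $M$ has embeddings $h(\omega)\in\mathbb R^d$. An independent model $I$ has embeddings $g(\omega)\in\mathbb R^{d'}$. We fix $2\le d\le d'$, take $0<\epsilon,\eta\le 1/2$, and put

$$s=\min(d,\,d'-1),\qquad \kappa_*=\big(\epsilon^{-d}\eta^{-d'}\big)^{1/s}.$$

**Assumption 3.1 (Observations).** Embeddings are scaled so that $\|h\|,\|g\|\le1$. The verifier knows $M$. Each answer from the suspect $Z$ is within $\eta$ of its true output.

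One example is *rounding* each coordinate to the nearest multiple of $\eta/\sqrt{d'}$, with ties rounded up.

**Definition 3.2 (Surrogate model [1]).** A map $\phi:\mathbb R^d\to\mathbb R^{d'}$ has *distortion* at most $\kappa$ if, for some $c,C>0$ with $C/c\le\kappa$,

$$c\|v-v'\|\le\|\phi(v)-\phi(v')\|\le C\|v-v'\|\quad\text{for all }v,v'.$$

A *$(\kappa,\epsilon)$-surrogate* of $M$ outputs $\phi(\hat h(\omega))$, where $\phi$ is such a map, $\phi(0)=0$, and $\sup_\omega\|\hat h(\omega)-h(\omega)\|\le\epsilon$.

**Definition 3.3 (Universal transformation).** The map $\phi$ *reaches* $(a,b)$ at precision $(\epsilon,\eta)$ if some $v$ satisfies $\|v-a\|\le\epsilon$ and $\|\phi(v)-b\|\le\eta$. It is *$(\epsilon,\eta)$-universal* if $\phi(0)=0$ and it reaches every pair with $\|a\|,\|b\|\le2$.

We begin with two dimensions, where a formula suffices. Throughout, PL means continuous and piecewise linear.

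### 3.1 The Planar Case

**Lemma 3.4.** For $d=d'=2$, there is an $(\epsilon,\eta)$-universal PL map of distortion $O((\epsilon\eta)^{-2})=O(\kappa_*)$.

The map is a composition of two rapidly oscillating shears. In higher dimensions, $\kappa_*$ is much smaller than $(\epsilon\eta)^{-2}$ when $d'=d$, so we need a different construction.

### 3.2 General Case

**Theorem 3.5.** For every $\zeta>0$ there is $K=K(d,d',\zeta)$ such that, for all $\epsilon$ and $\eta$, some $(\epsilon,\eta)$-universal PL map has distortion at most $K\kappa_*^{1+\zeta}$.

For intuition, picture two nested families of walls that cross each other. One homeomorphism $\alpha$ turns the walls of the first family into small cubes that are spread over the victim's range. It also turns the second family into thin trees that visit all these cubes. Another homeomorphism $\beta$ does the same with the families exchanged. Since any two walls from different families meet, $\beta\circ\alpha^{-1}$ connects every input cube to every output cube.

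**Theorem 3.6.** For every $\zeta>0$ there is $K=K(d,d',\zeta)$ with the following property. If $\kappa\ge K\kappa_*^{1+\zeta}$, then there is one map $\phi$ such that, for all $M$ and $I$ obeying Assumption 3.1:

**(a)** Some $(\kappa,\epsilon)$-surrogate of $M$ with transformation $\phi$ has the same rounded output as $I$ on every query.

**(b)** Fix $\theta>0$ and any randomized adaptive verifier that sees rounded outputs and halts almost surely. There is a PL map $V$ such that $\phi(V(h,g))$ is a $(\kappa,\epsilon)$-surrogate of $M$, and the verifier's error probabilities on this surrogate and on $I$ sum to at least $1-\theta$.

Part (a) uses a discontinuous $\hat h$, which [1] permits. In part (b), the surrogate is a GNN: it runs $M$ and $I$ side by side and applies a ReLU network to each node [12].

These surrogates keep the victim's embedding in digits that the verifier cannot see. So Theorem 3.6 limits what can be guaranteed in this threat model. We do not propose it as a practical attack.

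### 3.3 A Matching Verifier

Below the threshold, a transformation reaches only a small fraction of all pairs.

**Lemma 3.7.** Let $\phi$ have distortion at most $\kappa$. Let $A\subset\mathbb R^d$ and $B\subset\mathbb R^{d'}$ be balls of radius at most $1$. For any $\epsilon,\eta>0$, the pairs in $A\times B$ reached at precision $(\epsilon,\eta)$ have volume at most

$$K(d,d')\Big(\epsilon^d+\eta^{d'}+(\kappa^s\epsilon^d\eta^{d'})^{1/2}\Big).$$

Hence, for small $\epsilon$ and $\eta$, every universal map has distortion $\Omega(\kappa_*)$.

The lemma suggests a test. We draw a random pair $(a,b)$ and look for an input on which the victim outputs $a$ and the suspect outputs $b$. For a surrogate, such an input rarely exists. For independent models, we use the following condition. The verifier may perturb $m$ real features of a query, and $\omega+\xi$ denotes the result for $\xi\in\mathbb R^m$.

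**Assumption 3.8 (Independent models).** There are known $\gamma,\mu,\Lambda>0$ such that, for each independent model, the following holds with probability at least $\gamma$ over $\omega\sim\mathcal D$. The map $\Gamma(\xi)=(h(\omega+\xi),g(\omega+\xi))$ has a $\Lambda$-Lipschitz Jacobian on $\|\xi\|\le\delta$. At $\xi=0$, this Jacobian has $d+d'$ singular values of size at least $\mu$.

CopyCop assumes that the victim's stationary directions often move an independent model's embedding. We ask for more, namely that they can move it in every direction. This requires $m\ge d+d'$.

Put $\rho=\min(\delta,\mu/(8\Lambda))$ and $r=\min(1,\mu\rho/32)$. Let $\tilde\Gamma(\xi)$ be the pair formed by $h(\omega+\xi)$ and the answer of $Z$ at $\omega+\xi$.

> **Algorithm 1: SteerAndTest.** Repeat the following round $\ell$ times.
>
> 1. Draw $\omega\sim\mathcal D$. Estimate the Jacobian $\hat J$ of $\tilde\Gamma$ at $0$ by forward differences of step $\sqrt\eta$. Let $\hat J^+$ be its pseudoinverse.
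> 2. Draw $a$ and $b$ uniformly from the balls of radius $r$ around the two components of $\tilde\Gamma(0)$. Set $\xi=0$.
> 3. While $y=(a,b)-\tilde\Gamma(\xi)$ has norm above $8\eta$, add $\hat J^+y$ to $\xi$.
> 4. While $y=(a-h(\omega+\xi),0)$ has norm above $\epsilon$, add $\hat J^+y$ to $\xi$.
> 5. If the answer of $Z$ at $\omega+\xi$ is within $18\eta$ of $b$, return *Independent*.
>
> Abandon a round if $\|\xi\|>\rho$, if line 3 exceeds $\lceil4\ln(1/\eta)\rceil$ steps, or if line 4 exceeds $\lceil\log_2(4/\epsilon)\rceil$ steps. If no round succeeds, return *Surrogate*.

**Theorem 3.9.** Under Assumptions 3.1 and 3.8, there are $K,\eta_0>0$, depending only on $d,d',m,\mu,\Lambda,\delta$, such that the following holds for $\eta\le\eta_0$. Algorithm 1 makes $O(\ell(m+\log(1/\eta)))$ queries to $Z$. It accuses an independent model with probability at most $(1-\gamma)^\ell$. It clears a $(\kappa,\epsilon)$-surrogate with probability at most

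$$K\ell\Big(\epsilon^d+\eta^{d'}+(\kappa/\kappa_*)^{s/2}\Big).$$

**Robustness against countermeasures:** The algorithm does not need to know $\kappa$. Its guarantee holds even if the adversary chooses $\hat h$ and the output errors after seeing the queries, provided that $\phi$ is fixed.

**Why comparing distances is not enough:** Let $d'=d$. For $a\in\epsilon\mathbb Z^d$ and $b\in\eta\mathbb Z^d$, both in $[-1,1]^d$, consider the map $a+\epsilon b/4\mapsto b+\eta a/4$. It expands sup-norm distances by at most $6/\epsilon$, and its inverse expands them by at most $6/\eta$. So pairwise distances among the answers cannot rule out distortion of order $1/(\epsilon\eta)$. Algorithm 1 gains the further factor $(\epsilon\eta)^{-1/(d-1)}$ because $\phi$ must also be defined between these points.

## 4 Conclusions

For bounded embeddings seen at finite precision, ownership verification is impossible beyond distortion $O(\kappa_*^{1+\zeta})$. Under a smoothness and rank condition, and for small errors, it is possible up to $\Omega(\kappa_*)$. Thus CopyCop's tolerance can be raised substantially, and we have determined the exponent at which all such improvements stop.

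We have removed the loss $\zeta$ only in the plane. We have also not optimized how the constants depend on the dimensions. The threshold under independence conditions weaker than Assumption 3.8 remains open.

## References

[1] R. Nandakumar and D. Chakrabarti. CopyCop: Ownership verification for graph neural networks. arXiv:2605.05360, 2026.

[2] E. Dai, M. Lin, and S. Wang. PreGIP: Watermarking the pretraining of graph neural networks for deep IP protection. KDD, 2025.

[3] A. Waheed, V. Duddu, and N. Asokan. GrOVe: Ownership verification of graph neural networks using embeddings. arXiv:2304.08566, 2023.

[4] B. Shen, Z. Cheng, N. Z. Gong, F. Yao, and Y. Dong. CREDIT: Certified ownership verification of deep neural networks against model extraction attacks. arXiv:2602.20419, 2026.

[5] B. Shen, M. S. Seraj, Z. Cheng, S. Chakraborty, and Y. Dong. CITED: A decision boundary-aware signature for GNNs towards model extraction defense. arXiv:2602.20418, 2026.

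[6] Z. P. Bradshaw. What your model threw away and why you'll want it back. arXiv:2607.13046, 2026.

[7] A. N. Kolmogorov and Ya. M. Barzdin. On the realization of networks in three-dimensional space. Problemy Kibernetiki, 1967.

[8] M. Gromov and L. Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. Duke Math. J., 2012.

[9] S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC, 2018.

[10] R. Kaufman. A singular map of a cube onto a square. J. Differential Geom., 1979.

[11] O. Bouchala, S. Hencl, and A. Molchanova. Injectivity almost everywhere for weak limits of Sobolev homeomorphisms. J. Funct. Anal., 2020.

[12] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[13] C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

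## Appendix A: Remarks and Proofs

**Remark A.1 (Normalization).** It suffices to construct $\phi_0$ that reaches all of $[0,1]^d\times[0,1]^{d'}$ at sup-norm precision

$$(\epsilon_1,\eta_1)=\big(\epsilon/(8\sqrt d),\ \eta/(8\sqrt{d'})\big).$$

Indeed, let $v_0$ be a witness for the centers of the two cubes. Then $\phi(v)=4[\phi_0(v_0+v/4)-\phi_0(v_0)]$ is $(\epsilon,\eta)$-universal and has the same distortion.

### Proof of Lemma 3.4

Let $W$ be the $1$-periodic triangle wave with range $[-3,3]$. Define

$$\phi_0(x,y)=\big(x+W(y'/\eta_1),\ y'\big),\qquad y'=y+W(x/\epsilon_1).$$

The two shears and their inverses have Lipschitz constants $O(1/\epsilon_1)$ and $O(1/\eta_1)$ respectively. This gives the distortion bound.

Given $a,b\in[0,1]^2$, fix $y=a_2$ and let $x$ range over $[a_1,a_1+\epsilon_1]$. On some subinterval, $y'$ has range exactly $[b_2,b_2+\eta_1]$. There $W(y'/\eta_1)$ takes both values $\pm3$, so the first output coordinate passes through $b_1$. ∎

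### Proof of Theorem 3.5

By Lemma 3.4, we may assume $n:=d'\ge3$. We use two standard facts [13, Chapter 3].

**(P1)** Two orientation-preserving PL embeddings of an $N$-ball into the interior of a connected oriented PL $N$-manifold differ by a PL ambient isotopy that fixes the boundary. For $N\ge2$, the same holds for finitely many disjoint balls. (Move them one at a time, working in the connected complement of those already placed.)

**(P2)** If two PL $N$-balls meet in a common boundary $(N-1)$-ball, their union is a PL ball. If $B'\subset B$ are PL $N$-balls and $B'\cap\partial B$ is a PL $(N-1)$-ball, the closure of $B\setminus B'$ is a PL ball.

These imply a third fact.

**(P3)** A union of facets of a box is a PL ball if it contains some facet but not the opposite one. To see this, start with that facet and add the others one at a time. Each new facet meets the earlier ones in a union of the same kind, one dimension lower. Now use (P2) and induction on the dimension.

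Fix an integer $q\ge3$ that is a perfect $s$-th power and satisfies $(q/2)^\zeta\ge24$. Let $J,L\ge1$ be depths, chosen in Step 4. Constants $K$ depend only on $d,d',q$, and never on $J$ or $L$. Put

$$\lambda=\frac1{2q+1},\qquad \sigma=\frac{q^{-d'/s}}4,\qquad \sigma'=\frac{q^{-d/s}}4 .$$

Since $s\le d\le d'$, we have $\sigma,\sigma'\le\lambda$.

#### Step 1: Two commuting families

Write points of $\mathbb R^n$ as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Let $\pi_{[a,b]}$ be the continuous function that is the identity on $[a,b]$ and has slope $1/8$ elsewhere. It acts on vectors coordinatewise.

Choose $q^d$ increasing affine maps $e_i$ that send $[-2,2]$ to disjoint subintervals of $[-1/4,1/4]$. Choose $q^{d'}$ maps $e'_j$ in the same way. Define

$$F_i(x,y,z)=\big(e_i(x),\ \pi_{[-2,2]}(y),\ \pi_{[-2,0]}(z)\big),\qquad E=[-1,1]\times[-3,3]\times[-3,1]^{n-2},$$

$$G_j(x,y,z)=\big(\pi_{[-2,2]}(x),\ e'_j(y),\ \pi_{[0,2]}(z)\big),\qquad E'=[-3,3]\times[-1,1]\times[-1,3]^{n-2}.$$

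These are orientation-preserving PL homeomorphisms of $\mathbb R^n$. The boxes $F_i(E)$ are disjoint and interior to $E$. The boxes $G_j(E')$ are disjoint and interior to $E'$. Both families map $[-2,2]^n$ into itself, and $F_iG_j=G_jF_i$ there. The reflection $(x,y,z)\mapsto(y,x,-z)$ exchanges the roles of the two families.

For a word $u$, write $F_u=F_{u_1}\cdots F_{u_{|u|}}$, and similarly for other families. The *$F$-address* of a point is the longest word $u$ with $|u|\le J$ such that the point lies in $F_u(E)$. It is empty for points outside $E$. The *$G$-address* $w$, with $|w|\le L$, is defined using $G_w(E')$.

Let $\nu=\max(|x|,z_1,\dots,z_{n-2})$ and $Q_r=E'\cap\{\nu\le r\}$. For $0<r<2$,

$$F_u(Q_r)=e_u([-r,r])\times[-1,1]\times[-1,8^{-|u|}r]^{n-2}.$$

Also $E\cap E'=Q_1$ and $F_u(E)\cap E'=F_u(Q_1)$. Within $E'$, membership in $F_u(Q_r)$ depends only on $x$ and the positive parts of $z$. The map $G_j$ leaves each of these unchanged, unless it exceeds $2$ in absolute value, in which case it still does afterwards. Hence

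$$p\in F_u(Q_r)\iff G_jp\in F_u(Q_r)\qquad(p\in E').\tag{1}$$

In particular, $G_j$ preserves $F$-addresses on $E'$.

#### Step 2: Making the second family into thin trees

Choose $q^{d'}$ points $c_j\in\mathbb R^s$ such that the cubes $c_j+[-\sigma,\sigma]^s$ are disjoint and lie in $(-1/2,1/2)^s$. A grid with $q^{d'/s}$ points per side works. Let $S_j(v)=\sigma v+(c_j,0)$, acting on either $\mathbb R^{n-1}$ or $\mathbb R^n$.

The *port* $P=E'\cap\{\nu=1\}$ is a PL $(n-1)$-ball by (P3). Using (P1), identify it with $[-1,1]^{n-1}$ by a PL chart that simply deletes the last coordinate on $[-1/2,1/2]^{n-1}\times\{1\}$. In this chart, each $S_j$ acts on $P$.

**Lemma A.2.** There is a PL homeomorphism $\Theta$ of $\mathbb R^n$ that is the identity outside $E'$ and preserves each $F_u(E)$ with $|u|\le J$. With $H_j=\Theta G_j$, it has the following properties.

(i) $H_jF_u=F_uS_j$ on $P$, for $|u|\le J$.

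(ii) Let $w$ be any word. For almost every $p_0$ such that $F_up_0$ lies in $E'$ and has $F$-address $u$, the Jacobian of $F_u^{-1}H_wF_u$ at $p_0$ has singular values in $[\sigma^{|w|}/K,\ K2^{|w|}]$. The Jacobian of $F_u^{-1}\Theta F_u$ there has singular values in $[1/K,K]$.

*Proof. Collars.* For $|t|\le1/2$, define

$$\tau_t(a)=\begin{cases}\min\{a,\ (a+3)/4+t\},&t\le0,\\ \max\{a,\ 4a-3+t\},&t\ge0.\end{cases}$$

This function is jointly PL in $(t,a)$. It maps $[-1,1]$ increasingly onto $[-1,1+t]$ and fixes $[-1,0]$.

For $v\in P$, apply $\tau_t$ to $|x|$, keeping the sign of $x$, and to each coordinate of $z$. This gives PL coordinates $(t,v)$ on the collar $U=E'\cap\{1/2\le\nu\le3/2\}$, with $\nu=1+t$. On $U$, the map $G_j$ changes only $y$ and the negative coordinates of $z$. Therefore $G_j(t,v)=(t,G_jv)$.

It follows that the $G_j$ restrict to orientation-preserving embeddings of $P$ into its interior, with disjoint images. Since $\dim P\ge2$, (P1) gives a PL isotopy $\vartheta_t$ of $P$ that fixes $\partial P$, is the identity for $|t|=1/2$, and satisfies $\vartheta_tG_j=S_j$ for $|t|\le1/8$.

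Let $A:U\to U$ be the map $(t,v)\mapsto(t,\vartheta_tv)$ followed by

$$(t,v)\mapsto\Big(t+\operatorname{sgn}(t)\min\big\{|t|,\ \tfrac13(\tfrac12-|t|),\ 1-\|v\|_\infty\big\},\ v\Big).$$

Then $A$ is a PL homeomorphism that fixes $\partial U$. It preserves the sign of $t$ and never decreases $|t|$. Moreover,

$$AG_j(t,v)=(2t,S_jv)\qquad(|t|\le1/8).\tag{2}$$

The collars $F_u(U)$ with $|u|\le J$ are disjoint. Let $\bar A$ equal $F_uAF_u^{-1}$ on each of them, and the identity elsewhere.

*Junctions.* Remove the narrow collars $F_u(\{|t|<1/8\})$ from $E'$. We call the remaining pieces junctions. They are $Y_0$, the sets $F_u(Y_1)$ with $|u|<J$, and the sets $F_u(Y_2)$ with $|u|=J$, where

$$Y_0=\overline{E'\setminus Q_{9/8}},\qquad Y_1=\overline{Q_{7/8}\setminus\textstyle\bigcup_iF_i(Q_{9/8})},\qquad Y_2=Q_{7/8}.$$

Each removed box meets the boundary of the surrounding box exactly in its facets $y=\pm1$ and $z_k=-1$. By (P2) and (P3), each of $Y_0,Y_1,Y_2$ is a PL ball. Fix a PL identification of each with $[-1,1]^n$, and transport it to the junctions by $F_u$.

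By (1), $G_j$ maps each junction into itself. The map $\bar A$ does so too. The image of a junction under $\bar AG_j$ avoids $\partial E'$, and by (2) it avoids the faces $|t|=1/8$. So the maps $\bar AG_j$ embed each junction into its own interior. They preserve orientation and have disjoint images.

By (P1), each junction has a PL homeomorphism $B$ that fixes its boundary and satisfies $B\bar AG_j=S_j$ in its chart. Because $G_j$ commutes with $F_u$, these embeddings depend only on which of $Y_0,Y_1,Y_2$ the junction copies. So three fixed choices of $B$ suffice. Extend $B$ by the identity outside the junctions, and set $\Theta=B\bar A$.

*Conclusion.* Both $B$ and $\bar A$ preserve each $F_u(E)$. Property (i) is (2) at $t=0$.

For (ii), a point with $F$-address $u$ lies in $F_u(Y_0)$ (only if $u$ is empty), $F_u(Y_1)$, $F_u(Y_2)$, $F_u(U)$, or some $F_uF_i(U)$. After conjugating by $F_u$, only finitely many PL charts and maps occur, independently of $u$ and $J$. This gives the bound for $\Theta$.

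Now follow a point as we apply the factors of $H_w$. Its orbit has three phases, any of which may be empty.

1. While it is in a collar with $|t|<1/16$, each factor acts as $(t,v)\mapsto(2t,S_jv)$.
2. When $1/16\le|t|<1/8$, one factor moves it into the adjacent junction.
3. In a junction, each factor acts as $S_j$ and keeps it there.

The first and third phases each use a single chart. The second has at most one step, taken from a fixed finite list of PL embeddings. The chain rule gives (ii). ∎

#### Step 3: The homeomorphism $\alpha$

*Nesting $\Theta$.* Let $\Theta_0$ be the identity. Let $\Theta_{l+1}=\Theta\circ\hat\Theta_l$, where $\hat\Theta_l$ equals $G_j\Theta_lG_j^{-1}$ on each $G_j(E')$ and is the identity elsewhere. Each $\Theta_l$ is a PL homeomorphism supported in $E'$. By (1) and induction, it preserves $F$-addresses. Also,

$$\Theta_LG_w=H_w\Theta_{L-|w|}\ \text{ on }E',\qquad \Theta_l=\Theta\ \text{ outside }\textstyle\bigcup_jG_j(E')\ \text{ for }l\ge1.\tag{3}$$

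*Making the first family into cubes.* Let $T$ be the coordinatewise increasing affine map with $T(E)=[0,1]^n$. Put $\mathcal B=\{\lambda,3\lambda,\dots,(2q-1)\lambda\}$. Let $f_i(v)=\lambda v+b_i$, where $b_i$ runs through the $q^d$ points of $\mathcal B^d\times\{\lambda\}^{n-d}$.

By (P1), there is a PL homeomorphism $\Psi$ supported in $E$ with $T\Psi F_i=f_iT$ on $E$. Nest it in the same way, using the $F_i$. This gives

$$T\Psi_JF_u=f_uT\Psi_{J-|u|}\ \text{ on }E,\qquad \Psi_l=\Psi\ \text{ outside }\textstyle\bigcup_iF_i(E)\ \text{ for }l\ge1.\tag{4}$$

*Closing the gaps.* A *level-$k$ interval* is an image of $[0,1]$ under $k$ maps of the form $a\mapsto\lambda a+b$ with $b\in\mathcal B$. Define an increasing PL function $\Sigma$ with $\Sigma(0)=0$ as follows. Its slope at a point is $q^{-J}\lambda^{-k}$, where $k\le J$ is the deepest level containing that point. We take $k=0$ outside $[0,1]$. On a level-$k$ interval, the slope therefore lies between $q^{-J}\lambda^{-k}$ and $(q\lambda)^{-J}\le3^J$.

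Each of the $q^J$ level-$J$ intervals is sent to an interval of length $q^{-J}$, so $\Sigma([0,1])\supset[0,1]$. For $k<J$, removing the level-$(k+1)$ intervals from a level-$k$ interval leaves gaps of length $\lambda^{k+1}$. Each gap is sent to length $\lambda q^{-J}$. At most $2J$ gaps occur in a row. Hence, for every $a\in[0,1]$, the entire image of some level-$J$ interval lies within

$$(J+1)q^{-J}\le(2/q)^J\tag{5}$$

of $a$. Let $\Sigma$ act coordinatewise, and define $\alpha=\Sigma\,T\,\Psi_J\,\Theta_L$.

*Jacobian bounds.* Let $p$ have addresses $u$ and $w$, and put $p_0=(G_wF_u)^{-1}p$. Then $G_wF_u=F_uG_w$ near $p_0$. This is trivial if a word is empty. Otherwise $p\in Q_1$, and (1) gives $p_0\in Q_1$.

By (3) and (4), for almost every $p$ we have, near $p_0$,

$$T\Psi_J\Theta_L\,G_wF_u=f_u\,T\,\Psi'\,(F_u^{-1}H_wF_u)\,(F_u^{-1}\Theta'F_u),$$

where $\Psi'\in\{\Psi,\mathrm{id}\}$ and $\Theta'\in\{\Theta,\mathrm{id}\}$. If $p\notin E'$, the last two factors are the identity. Otherwise Lemma A.2(ii) bounds them. The factor $f_u$ scales by $\lambda^{|u|}$. When $u$ is nonempty, all coordinates of the result lie in level-$|u|$ intervals.

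Combine these facts with the slope bounds for $\Sigma$, and use $\sigma^{|w|}\ge(\sigma/\lambda)^L\lambda^{|w|}$. The singular values of the Jacobian of $\alpha G_wF_u$ at $p_0$ then lie in

$$\Big[\,K^{-1}q^{-J}(\sigma/\lambda)^L\lambda^{|w|},\ \ K\,3^J2^L\lambda^{|u|}\,\Big].\tag{6}$$

#### Step 4: Combining the two sides

Repeat Steps 2 and 3 with the families exchanged by the reflection in Step 1. Thus $(d,J,\sigma')$ and $(d',L,\sigma)$ trade places, while $n$ and $s$ stay fixed. We obtain a PL homeomorphism $\beta$. The singular values of the Jacobian of $\beta G_wF_u$ at $p_0$ lie in

$$\Big[\,K^{-1}q^{-L}(\sigma'/\lambda)^J\lambda^{|u|},\ \ K\,3^L2^J\lambda^{|w|}\,\Big].\tag{7}$$

Let $\Phi=\beta\alpha^{-1}$. Near $\alpha(p)$, it equals $(\beta G_wF_u)(\alpha G_wF_u)^{-1}$. When we divide the bounds in (6) and (7), the powers $\lambda^{|u|}$ and $\lambda^{|w|}$ cancel. For PL homeomorphisms of $\mathbb R^n$, almost-everywhere Jacobian bounds give global Lipschitz bounds. Hence

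$$\operatorname{Lip}(\Phi)\le K^2\,3^L2^Jq^J(\lambda/\sigma)^L,\qquad \operatorname{Lip}(\Phi^{-1})\le K^2\,3^J2^Lq^L(\lambda/\sigma')^J.$$

Since $q\lambda\le1/2$ and $(q/2)^\zeta\ge24$, the distortion of $\Phi$ is at most

$$K^4\,12^{J+L}q^{(dJ+d'L)/s}\le K^4\,(q/2)^{(1+\zeta)(dJ+d'L)/s}.$$

Take the least $J$ and $L$ with $(2/q)^J\le\epsilon_1$ and $(2/q)^L\le\eta_1$. The distortion is then $O(\kappa_*^{1+\zeta})$.

It remains to restrict $\Phi$ to a $d$-plane and check universality. Let $p_*=(0,\dots,0,1)\in P$. For $|u|=J$ and $|w|=L$, put $p_{uw}=G_wF_up_*$. This point lies in $F_u(E)\cap G_w(E')$. By (3), Lemma A.2(i), and (4),

$$\alpha(p_{uw})=\Sigma f_uT(S_wp_*).$$

By our choice of the chart on $P$, the point $S_wp_*$ differs from $p_*$ only in its first $s\le d$ coordinates. Also, the last $n-d$ coordinates of $f_u$ do not depend on $u$. So $\alpha(p_{uw})=(v_{uw},v^\circ)$, where $v^\circ\in\mathbb R^{n-d}$ is independent of $u$ and $w$.

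Define $\phi_0(v)=\Phi(v,v^\circ)$. Its distortion is at most that of $\Phi$. Given $a\in[0,1]^d$, (5) supplies $u$ with $\|v_{uw}-a\|_\infty\le\epsilon_1$ for every $w$. Given $b\in[0,1]^{d'}$, the same argument for $\beta$ supplies $w$ with $\|\beta(p_{uw})-b\|_\infty\le\eta_1$ for every $u$. Since $\phi_0(v_{uw})=\beta(p_{uw})$, the map $\phi_0$ reaches $(a,b)$. Remark A.1 completes the proof. ∎

### Proof of Theorem 3.6

Write $[b]$ for the rounding of $b$. Take $\phi$ from Theorem 3.5 at precision $(\epsilon/2,\ \eta/(4\sqrt{d'}))$.

Cover the set $\{(a,b):\|a\|,\|b\|\le1\}$ by finitely many disjoint half-open boxes, each meeting the set. Choose them so that, on each box, $[b]$ is constant and $a$ varies by at most $\epsilon/2$. Universality gives, for each box, a point $v$ with $\|v-a\|\le\epsilon$ and $[\phi(v)]=[b]$ throughout the box. Let $V_0$ take the value $v$ on that box. Then $\hat h=V_0(h,g)$ proves (a).

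For (b), trim a length $\tau$ from the open sides of each box to make it compact. Triangulate a large cube with the trimmed boxes as subcomplexes. Extend $V_0(a,b)-a$ from these boxes by assigning $0$ to all other vertices and interpolating linearly. By convexity, the extension has norm at most $\epsilon$. Adding back $a$ gives a PL map $V_\tau$, and $\phi(V_\tau(h,g))$ is a $(\kappa,\epsilon)$-surrogate.

Run the verifier on $I$. Almost surely it makes finitely many queries, and their pairs $(h,g)$ all lie in the trimmed boxes once $\tau$ is small enough. So, for some fixed $\tau>0$, this happens with probability at least $1-\theta$. On that event, the run on the surrogate with the same random choices is identical. The verifier is therefore wrong on one of the two models. ∎

### Proof of Lemma 3.7

Here $K$ depends only on $d$ and $d'$. Let $R\subset A\times B$ be the set of reached pairs.

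*Case $d'>d$.* For fixed $b$, all witnesses $v$ lie in a set of diameter at most $2\eta/c$. Integrating over $b$ gives

$$\operatorname{vol}R\le K\big(\epsilon^d+(\eta/c)^d\big).$$

For fixed $a$, cover the $\epsilon$-ball around $a$ by $K(1+(C\epsilon/\eta)^d)$ balls of radius $\eta/C$. Each accounts for a set of points $b$ of volume at most $K\eta^{d'}$. Hence

$$\operatorname{vol}R\le K\big(\eta^{d'}+(C\epsilon)^d\eta^{d'-d}\big).$$

The last terms of the two bounds have product at most $\kappa^d\epsilon^d\eta^{d'}$. The smaller of them is at most the square root of this product.

*Case $d'=d$.* The image of $\phi$ is closed, and it is open by invariance of domain. So $\phi$ is a bijection.

The pairs with $\|\phi(a)-b\|\le\eta$ have volume at most $K\eta^d$. Consider any other reached pair. The image of the $\epsilon$-ball around $a$ is connected and has points both inside and outside the $\eta$-ball around $b$. It therefore meets the boundary sphere of that ball.

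Cover this sphere by $K(1+(\eta/(c\epsilon))^{d-1})$ balls of radius $c\epsilon$. Each has a preimage of diameter at most $2\epsilon$, and $a$ lies within $\epsilon$ of one of these preimages. Hence

$$\operatorname{vol}R\le K\big(\epsilon^d+\eta^d+\epsilon(\eta/c)^{d-1}\big).$$

The same argument for $\phi^{-1}$ gives this bound with last term $\eta(C\epsilon)^{d-1}$. The two last terms have product at most $\kappa^{d-1}\epsilon^d\eta^d$, and we conclude as before. ∎

### Proof of Theorem 3.9

Choose $\eta_0$ so that $\sqrt{\eta_0}\le\rho$, $\ \eta_0\le r/2$, and $\sqrt{m\eta_0}\,(\Lambda/2+2)\le\mu/8$. Line 4 does not query $Z$, so the query bound follows from the cap on line 3.

*Independent models.* Suppose $\omega$ satisfies the conditions of Assumption 3.8. Each column of $\hat J$ has error at most $(\Lambda/2+2)\sqrt\eta$. So $\hat J$ is within $\mu/8$ of the Jacobian of $\Gamma$ at $0$, and within $\mu/4$ of it throughout $\|\xi\|\le\rho$. Thus $\hat J\hat J^+$ is the identity and $\|\hat J^+\|\le2/\mu$. For any step that stays in this ball,

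$$\|\Gamma(\xi+\hat J^+y)-\Gamma(\xi)-y\|\le\|y\|/2.$$

In line 3, the first residual has norm at most $2r$. Each step replaces $\|y\|$ by at most $\|y\|/2+2\eta\le3\|y\|/4$. In line 4, the first residual has norm at most $8\eta$, and each step at least halves it.

The total length of all steps is therefore at most $(2/\mu)(8r+16\eta)\le\rho$. By induction, the iterates stay in the ball, and both loops end within their caps.

After line 3, the true output of $I$ is within $9\eta$ of $b$. Line 4 moves it by at most $8\eta$ in total. So the answer in line 5 is within $18\eta$ of $b$, and the round succeeds. All $\ell$ rounds fail with probability at most $(1-\gamma)^\ell$.

*Surrogates.* If a round succeeds, then $v=\hat h(\omega+\xi)$ satisfies $\|v-a\|\le2\epsilon$ and $\|\phi(v)-b\|\le19\eta$. So $\phi$ reaches $(a,b)$ at precision $(2\epsilon,19\eta)$.

The two balls in line 2 are fixed before $(a,b)$ is drawn, and their radius $r$ is a constant. Apply Lemma 3.7, using $\kappa^s\epsilon^d\eta^{d'}=(\kappa/\kappa_*)^s$. A union bound over the rounds gives the result. ∎
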